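\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zIP}{z_{IP}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact augmented Lagrangian duality with small penalty parameters\\
for mixed integer convex and stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp augmented Lagrangians close the duality gap of many mixed integer programs at a finite penalty parameter. This parameter can be exponentially large, and for the quadratic augmented Lagrangian used in practice it can be infinite. We show that both failures are atypical. After a small random perturbation of the inequality right-hand sides and the integer costs of a mixed integer convex program, the quadratic augmented Lagrangian is exact at a penalty parameter of polynomial \emph{magnitude}. Its dependence on the number of binary variables and on the failure probability is optimal up to logarithmic factors. For multistage stochastic mixed integer programs with $N$ sampled right-hand sides in each of $T$ stages, no perturbation is needed. The maximum norm of the violation of the linking constraints is exact at a parameter that is polynomial in $T$ and stays bounded as $N$ grows, although there are $N^T$ scenarios. For the $L^p$ norm the parameter is of order $N^{T/p}$, and this order is attained.
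\end{abstract}

\section{Introduction}
For a set $X\subseteq\Z^{n_1}\times\R^{n_2}$ and a function $f$ on $X$, consider the problem
\[
\textbf{(P)}\qquad \zIP=\inf\{f(x): Ax=b,\ x\in X\}.
\]
Its Lagrangian dual usually falls short of $\zIP$. The augmented Lagrangian dual (ALD),
\[
z^{LD+}_\rho=\sup_{\lambda}\ \inf_{x\in X}\ f(x)+\lambda^\top(b-Ax)+\rho\,\psi(Ax-b),
\]
adds a nonnegative augmenting function $\psi$ with a penalty parameter $\rho$. It is \emph{exact} if $z^{LD+}_\rho=\zIP$. When $\psi$ is a norm (the \emph{sharp} Lagrangian), exactness at a finite $\rho$ is known for rational mixed integer linear programs \cite{BJ,BE,FAS} and for rational mixed integer convex quadratic programs \cite{GAD}. Bhardwaj, Narayanan and Pathapati \cite{BNP} proved it for mixed integer convex programs under boundedness or recession conditions, and Lefebvre and Schmidt \cite{LS} treated nonconvex problems. The least exact parameter is characterized through calmness of the value function in \cite{PKFY}.

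Two obstacles separate these theorems from computation. First, the known bounds are polynomial in encoding length \cite{GAD,LS}, so $\rho$ itself may be exponential. Large parameters are costly: they enter, for instance, the iteration bounds of stochastic dual dynamic programming \cite{ZS}. Second, the method of multipliers and progressive hedging use $\psi=\norm{\cdot}_2^2$, which may fail to be exact at every finite $\rho$, even for linear problems \cite{BJ,FAS}.

The value function approach of \cite{BNP} locates the first obstacle. There the slope of the value function near the origin is bounded in terms of the objective and the columns of the continuous variables. The penalty parameter also depends on the radius of the neighborhood on which this slope is valid, and that radius is not quantified. It can be tiny. For
\[
\min\{-x_1: x_1+x_2=1-2^{-q},\ x_1\in\{0,1\},\ x_2\ge0\}
\]
the continuous column and the costs do not depend on $q$, but exactness requires $\rho\ge2^{q-1}$ (Lemma~\ref{lem:two}). This raises the question we study: is the exact penalty parameter \emph{typically} small, and free of the arithmetic of the integer columns, as the bounds of \cite{BNP} suggest?

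We answer it affirmatively in two models. The first is the smoothed model of Spielman and Teng \cite{ST}, in which an arbitrary instance is slightly perturbed. We show that the value function of a mixed integer convex program then has an affine support on a ball of inverse polynomial radius. Hence every convex augmenting function is exact, and the quadratic one is exact at a polynomial $\rho$. This removes both obstacles. The second model is sample average approximation of a multistage stochastic program, where the data are random to begin with. There we determine the growth of the exact parameter with the sample size for every $L^p$ norm.

The proofs build on several known ideas. Clarke \cite{Clarke} used monotonicity to show that inequality constrained problems are calm for almost every right-hand side. Our Theorem~\ref{thm:sharp} is a quantitative form of this, by way of the maximal inequality of Riesz \cite{Riesz}. Generic second-order conditions for smooth programs go back to \cite{SR}. Proposition~\ref{prop:stable} is an isolation argument in the spirit of \cite{MVV} and of the winner and loser gaps of \cite{BV,RV}. Those works treat pure integer linear problems and obtain stability in a constraint by perturbing its coefficients. We allow continuous variables and nonlinear functions, and leave the coefficients of the constraints unchanged. A recent smoothed analysis for linear optimization over $0/1$ polytopes is \cite{Fr}. That a density smooths \emph{expected} integer recourse is due to Schultz \cite{Schultz}. Sampled recourse remains discontinuous, and Theorem~\ref{thm:saa} is closer to the inequality of Daniels \cite{Daniels} for empirical distribution functions, but at a point chosen by optimizing over the sample.

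Section~\ref{sec:pre} sets up the two models. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} contains their proofs and an application to dual decomposition.

\section{Preliminaries}\label{sec:pre}
Write $x=(x_I,x_C)$ for the integer and continuous parts of $x$. We work with
\[
\textbf{(MICP)}\qquad \zIP=\inf\{f_c(x): Ax=b,\ g(x)\le h,\ x\in X\},\qquad f_c(x)=f(x)+c^\top x_I .
\]
Here $X\subseteq\Z^{n_1}\times\R^{n_2}$ is closed, and $f$ and $g=(g_1,\dots,g_k)$ are continuous. We call the problem \emph{convex} if each fiber $\{x\in X:x_I=v\}$ is convex and $f,g_1,\dots,g_k$ are convex on it. No rationality, differentiability or constraint qualification is assumed. For $u=(u',u'')$, the value function is
\[
\phi(u)=\inf\{f_c(x): x\in X,\ Ax=b+u',\ g(x)\le h+u''\}.
\]
After slack variables are added to the inequalities, the augmented Lagrangian relaxation and dual are
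\[
\textbf{(ALR)}\quad z^{LR+}_\rho(\lambda)=\inf_u\ \phi(u)-\lambda^\top u+\rho\,\psi(u),
\qquad
\textbf{(ALD)}\quad z^{LD+}_\rho=\sup_\lambda z^{LR+}_\rho(\lambda).
\]
We put $\rho^*(\psi)=\inf\{\rho\ge0:z^{LD+}_\rho=\zIP\}$. Keeping some constraints in the relaxation fixes the corresponding coordinates of $u$ at zero. Our upper bounds therefore hold whichever constraints are dualized.

\subsection{Notation}
The symbol $\norm{\cdot}$ denotes the maximum norm and the matrix norm it induces. We write $\one$ for the vector of ones, $[n]=\{1,\dots,n\}$, and $g_+$ for the positive part of $g$. An \emph{augmenting function} satisfies $\psi(0)=0$ and $0<\psi(u)<\infty$ for $u\ne0$. Since $X$ is $\sigma$-compact, all optimal values below are Borel functions of the data. The suprema that define our events may be taken over countable sets.

\subsection{The smoothed model}
Fix a noise level $\sigma>0$ and a product $\mathcal C=\prod_j\mathcal C_j$ of compact intervals containing the cost perturbation $c$. The nominal problem has $h=0$, and its value is $z_0(c)$.
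\begin{enumerate}[label=(A\arabic*)]
\item The value $z_0(c)$ is finite, and there are $\Gamma>0$ and $\ell\ge0$ such that
\[
f_c(x)\ge z_0(c)-\Gamma-\ell\max\{\norm{Ax-b},\norm{g(x)_+}\}\qquad(x\in X,\ c\in\mathcal C).
\]
\item There are $\kappa\ge1$ and $L\ge0$ with the following property. If $x\in X$, $g(x)\le2\sigma\one$ and $e:=\norm{Ax-b}\le\sigma/\kappa$, then some $x'\in X$ satisfies
\[
x'_I=x_I,\qquad Ax'=b,\qquad g(x')\le g(x)+(\kappa-1)e\one,\qquad f(x')\le f(x)+Le .
\]
\item The vector $h$ is random in $[0,\sigma]^k$. Write $h=h^0+\tau\one$ with $\tau=\min_ih_i$. Given $h^0$, the variable $\tau$ has a density bounded by $\mu(h^0)$, where $\E\mu(h^0)\le D/\sigma$.
\item The costs $c_j\in\mathcal C_j$ are independent of each other and of $h$, and have densities bounded by $1/\omega$.
\end{enumerate}

Assumption (A1) holds when $\Gamma$ bounds the gap of a Lagrangian relaxation and $\ell$ bounds the $1$-norm of its multiplier. It also holds with $\ell=0$ when $\Gamma$ bounds the range of $f_c$ on $X$.

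Assumption (A2) concerns the equations, which are not perturbed. Without equations, $\kappa=1$ and $L=0$. Suppose instead that $X$ restricts only $x_I$, and that the continuous columns $A_C$ have a right inverse of norm $\beta$. Correcting $x_C$ then gives $\kappa=1+\beta L_g$ and $L=\beta L_f$, where $L_g$ and $L_f$ are Lipschitz constants in $x_C$ within distance $\beta\sigma$ of $\{g\le2\sigma\one\}$. The integer columns of $A$ play no role. Copy constraints also satisfy (A2); see Section~\ref{sec:dd}.

In (A3), necessarily $D\ge1$. One has $D=1$ if $h=\tau\one$ with $\tau$ uniform on $[0,\sigma]$, which is a random feasibility tolerance. One has $D=k$ if $h$ is uniform on $[0,\sigma]^k$: then $\tau$ is uniform on $[0,\sigma-\norm{h^0}]$, and $\E(\sigma-\norm{h^0})^{-1}=k/\sigma$.

Our bounds are stated in terms of
\begin{equation}\label{eq:Lambda}
\Lambda=L+\kappa\Big(\ell+\frac\Gamma\sigma\Big)
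\end{equation}
and the number $U$ of pairs $(j,w)$ such that $(x_I)_j=w$ for some $x\in X$ and $c\in\mathcal C$ with $Ax=b$, $g(x)\le3\sigma\one$ and $f_c(x)\le z_0(c)+\sigma\Lambda$. Thus $U\le2n_1$ for binary variables, and $U\le(2M+1)n_1$ if $\norm{x_I}\le M$ on this sublevel set.

\subsection{Sampled multistage programs}\label{sec:saa}
A first decision $y$ is chosen in a nonempty closed set $Y\subseteq[0,1]^d$ at a continuous cost $f_0(y)\ge0$. It is followed by $T$ stages with $N$ equally likely outcomes each. For stage $j$ and outcome $s$ we are given a closed mixed integer set $X_{js}$, continuous functions $f_{js}\ge0$ and $g_{js}$, and a matrix $B_{js}$ with $\norm{B_{js}}\le\kappa$, where $\kappa>0$. Each $x\in X_{js}$ has a subvector $y(x)\in[0,1]^d$, the next state. With $W_{T+1}=0$, define
\begin{gather*}
Q_{js}(y,h)=\inf\{f_{js}(x)+W_{j+1}(y(x)):x\in X_{js},\ g_{js}(x)+B_{js}y\le h\},\\
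W_j(y)=\frac1N\sum_{s=1}^NQ_{js}(y,h_{js}),\qquad \zIP=\inf_{y\in Y}f_0(y)+W_1(y).
\end{gather*}
The right-hand sides $h_{js}\in\R^k$ are random. Other random data that are independent of them can be fixed by conditioning.
\begin{enumerate}[label=(S\arabic*)]
\item Almost surely, $Q_{js}(y,h_{js})\le\Gamma$ for all $j$, $s$ and $y\in[0,1]^d$.
\item The $h_{js}$ are independent, and each has a density $p$ with
\[
\int\big(\sqrt{p(h+t\one)}-\sqrt{p(h)}\big)^2dh\le\frac{t^2}{4\sigma^2}\qquad(t>0).
\]
\end{enumerate}
Assumption (S1) is relatively complete recourse with bounded cost. Assumption (S2) is a Fisher information bound. A normal law with covariance $\sigma_0^2I$ satisfies it with $\sigma=\sigma_0/\sqrt k$.

The extensive form lives on a tree with $N^T$ leaves. Each node $\nu$ other than the root has a free copy of its parent's state, and we dualize the equations that link the two. Let $u_\nu$ be the copy minus the parent's state, and let $\phi$ and $\rho^*$ refer to these perturbations. If $|\nu|$ is the depth of $\nu$, the natural augmenting functions are
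\[
\psi_p(u)=\Big(\sum_\nu N^{-|\nu|}\norm{u_\nu}^p\Big)^{1/p}\quad(1\le p<\infty),\qquad \psi_\infty(u)=\max_\nu\norm{u_\nu}.
\]
The regularization of \cite{ZS} with a common parameter corresponds to $\psi_1$, and the penalty of progressive hedging is of the type $\psi_2^2$.

\section{Main results}\label{sec:main}
The principal results are Theorem~\ref{thm:smooth}, on smooth augmented Lagrangians, and Theorem~\ref{thm:saa}, on sampled programs. We begin with the sharp Lagrangian, for which neither convexity nor random costs are needed. Throughout, $0<\delta<1$.

\begin{theorem}\label{thm:sharp}
Assume \textup{(A1)--(A3)} and fix $c\in\mathcal C$. With probability at least $1-\delta$,
\[
\phi(u)\ge\zIP-\frac{6D\Lambda}{\delta}\norm u\qquad\text{for all }u .
\]
In particular, $\rho^*(\norm\cdot_p)\le6D\Lambda/\delta$ for every $p\in[1,\infty]$.
\end{theorem}

For convex problems with random integer costs, the kink of the augmenting function can be removed.

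\begin{theorem}\label{thm:smooth}
Let \textup{\textbf{(MICP)}} be convex, assume \textup{(A1)--(A4)} and $U<\infty$, and put
\[
K=\frac{12D\Lambda}{\delta},\qquad r=\frac{\delta}{4D\,(\kappa/\sigma+12U\Lambda/\omega)} .
\]
With probability at least $1-\delta$, the optimal integer vector $v^*$ is unique, and there is a multiplier $\lambda^*$ with $\norm{\lambda^*}_1\le K$ for which the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\phi(u)\ge\zIP+\lambda^{*\top}u$ whenever $\norm u\le r$.
\item For every convex augmenting function $\psi$, we have $z^{LR+}_\rho(\lambda^*)=\zIP$ as soon as $\rho\ge2Kr/\min_{\norm u=r}\psi(u)$. In particular,
\begin{equation}\label{eq:main}
\rho^*(\norm\cdot_2^2)\le\frac{2K}{r}=\frac{96D^2\Lambda}{\delta^2}\Big(\frac\kappa\sigma+\frac{12U\Lambda}{\omega}\Big).
\end{equation}
\item Run the method of multipliers with a fixed $\rho>3K/r$: start from $\lambda^0=0$, let $(x^i,u^i)$ be a minimizer of \textup{\textbf{(ALR)}} at $\lambda^i$ with $\psi=\norm\cdot_2^2$, and set $\lambda^{i+1}=\lambda^i-2\rho u^i$. Then $x^i_I=v^*$ for every $i\ge0$, $u^i\to0$, and $f_c(x^i)\to\zIP$.
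\end{enumerate}
\end{theorem}

For example, take an inequality constrained convex problem with $n_1\ge1$ binary variables, an objective of range at most $1$, a random tolerance, and $\omega\le1$. The sharp Lagrangian is then exact at $\rho=O(1/(\sigma\delta))$, and the quadratic one at $\rho=O(n_1/(\omega\sigma^2\delta^2))$. The next theorem shows that these orders are essentially right. It also shows that both perturbations are needed, and so is convexity.

\begin{theorem}\label{thm:lower}
The following hold for problems with one inequality, no equations and $\sigma=\kappa=1$. Except in \textup{(c)}, $h$ is uniform on $[0,1]$, so that $D=1$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $M\ge10$ be an integer, let $0<\omega\le1$ and $q=\lceil\log_2(M/\omega)\rceil$, and suppose that $q\omega\le1$. There is a linear problem in $n_1=2qM$ binary variables that satisfies \textup{(A1)--(A4)} with $\Lambda=2$ and has the following property. For each $\delta\le1/2$, with probability at least $\delta/8$,
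\[
\rho^*(|\cdot|)\ge\frac1{2\delta}\qquad\text{and}\qquad\rho^*(|\cdot|^2)\ge\frac{n_1}{20\,q^2\,\omega\,\delta^2}.
\]
\item If the costs are not perturbed, there is a linear problem in $q$ binary variables with $\Lambda=2$ such that $\rho^*(|\cdot|^2)\ge2^q$ with probability at least $1-2^{-q}$.
\item If $h=0$, there is a linear problem in one binary variable, with data in $[-1,1]$, such that $\rho^*(|\cdot|)\ge2^{q-2}$ for all $c\in[0,1/2]$.
\item There is a nonconvex problem on $[-2,2]^q$, with $\Lambda=O(q)$ and with smooth $f$ and $g$ whose second derivatives are $O(q)$, that has the following property. For any added linear cost with coefficients in $[0,1]$, we have $\rho^*(|\cdot|^2)\ge2^q$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

Our last theorem concerns the programs of Section~\ref{sec:saa}. The data are not perturbed and no convexity is assumed.

\begin{theorem}\label{thm:saa}
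\begin{enumerate}[label=\textup{(\alph*)}]
\item Assume \textup{(S1)} and \textup{(S2)}, and put
\[
\theta=1+\frac{2\sqrt T}{\delta\sqrt N}\Big(d\log\Big(1+\frac{2\kappa\sqrt{NT}}{\delta\sigma}\Big)+\log\frac4\delta\Big).
\]
With probability at least $1-\delta$, simultaneously for all $p\in[1,\infty]$,
\[
\rho^*(\psi_p)\le36\,\theta\,\frac{\kappa T\Gamma}{\sigma\delta}\,N^{T/p},
\]
and this penalty parameter is exact with $\lambda=0$.
\item For all $T\ge1$ and $N\ge2^T$ there is a mixed integer linear instance satisfying \textup{(S1)} and \textup{(S2)} with $d=k=\kappa=\Gamma=1$ and $\sigma=1/(2\pi)$ such that, with probability at least $1/60$,
\[
\rho^*(\psi_p)\ge6N^{T/p}\quad\text{for all }p\in[1,\infty],\qquad \rho^*(\psi_2^2)\ge144N^{2T}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\theta\le2$ once $N$ exceeds $Td^2/\delta^2$ by logarithmic factors. From then on, the bound for $\psi_\infty$ does not depend on the sample size, the dimension of the state or the number of integer variables. By part (b), no other $\psi_p$ has this property. In particular, an exact regularization of the kind assumed in \cite{ZS} can require a parameter as large as the number of scenarios, even on sampled instances with smooth densities.
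\end{remark}

\begin{remark}
Theorem~\ref{thm:lower}(a) matches \eqref{eq:main} in $n_1$, $\omega$ and $\delta$ up to the factor $q^2$. We do not claim that the dependence on $D$ or $\kappa$ is optimal, and for $\psi_2^2$ in the sampled model we prove only the lower bound. The results bound the penalty parameter. They do not make \textbf{(ALR)} easy to solve.
\end{remark}

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Preliminary Lemmas}
We first reduce perturbations in all directions to perturbations along one line. For $v\in\Z^{n_1}$, let $\phi_v$ be the value function with the added constraint $x_I=v$. For $t\in[0,2\sigma]$ put
\[
V_v(t)=\inf\{f_c(x):x\in X,\ x_I=v,\ Ax=b,\ g(x)\le h^0+t\one\},\qquad V(t)=\inf_vV_v(t).
\]
These functions are nonincreasing, they depend on $c$ and $h^0$ but not on $\tau$, and $V(\tau)=\zIP$. Let $R=\Gamma+3\sigma\ell$. By \eqref{eq:Lambda},
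\begin{equation}\label{eq:R}
\kappa R/\sigma\le3(\Lambda-L).
\end{equation}

\begin{lemma}\label{lem:line}
Under \textup{(A1)--(A3)}:
\begin{enumerate}[label=\textup{\roman*)}]
\item $z_0(c)\ge V(0)\ge V(2\sigma)\ge z_0(c)-R$.
\item If $\norm u\le\sigma/\kappa$, then $\phi_v(u)\ge V_v(\tau+\kappa\norm u)-L\norm u$ for every $v$.
\item If $\norm u\ge\sigma/\kappa$, then $\phi(u)\ge\zIP-2\Lambda\norm u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part i) follows from (A1), since $0\le h^0+t\one\le3\sigma\one$.

For ii), let $x$ be feasible for $\phi_v(u)$. Then $\norm{Ax-b}\le\norm u$ and $g(x)\le h+\norm u\one\le2\sigma\one$. The point $x'$ of (A2) is feasible for $V_v(\tau+\kappa\norm u)$ and costs at most $f_c(x)+L\norm u$.

For iii), (A1) gives $\phi(u)\ge z_0(c)-\Gamma-\ell(\sigma+\norm u)$. Now use $z_0(c)\ge\zIP$, $\sigma\le\kappa\norm u$ and $\kappa\ge1$.
\end{proof}

The next lemma is the classical maximal inequality \cite{Riesz}, with a constant that suffices here.

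\begin{lemma}\label{lem:max}
Let $t_0,a>0$ and let $F:[0,2t_0]\to\R$ be nonincreasing. The set of $t\in[0,t_0]$ for which $F(t)-F(t+s)>as$ for some $s\in(0,t_0]$ has measure at most $2(F(0)-F(2t_0))/a$.
\end{lemma}
\begin{proof}
Fix $\gamma>0$. For each such $t$ choose an $s$, and let $O$ be the union of the intervals $(t-\gamma s,t+s)$. A compact subset of $O$ is covered by finitely many of them. In a minimal such cover, no point lies in more than two intervals. The decrements $F(t)-F(t+s)$ over this cover thus sum to at most $2(F(0)-F(2t_0))$, and each exceeds $as$. Hence $O$ has measure at most $2(1+\gamma)(F(0)-F(2t_0))/a$. Let $\gamma\to0$.
\end{proof}

All our lower bounds use the following observation, which accounts for every choice of multiplier.

\begin{lemma}\label{lem:two}
Suppose that $\phi(0)$ is finite, that $\phi(w)\le\phi(0)-\gamma$ with $\gamma>0$, and that $\phi(-sw)\le\phi(0)$ for all small $s>0$. Then, for every norm $\psi$,
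\[
\rho^*(\psi)\ge\frac{\gamma}{2\psi(w)},\qquad\rho^*(\psi^2)\ge\frac{\gamma}{\psi(w)^2}.
\]
\end{lemma}
\begin{proof}
Average the objective of \textbf{(ALR)} at $w$ and $-sw$ with weights $s/(1+s)$ and $1/(1+s)$. The multiplier cancels. For the augmenting functions $\psi$ and $\psi^2$, respectively, $z^{LD+}_\rho-\phi(0)$ is therefore at most
\[
\frac s{1+s}\big(2\rho\psi(w)-\gamma\big)\qquad\text{and}\qquad\frac s{1+s}\big((1+s)\rho\psi(w)^2-\gamma\big).
\]
If $\rho$ is below the stated bound, this is negative for small $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
Let $a=2DR/(\sigma\delta)$. Condition on $h^0$ and apply Lemma~\ref{lem:max} to $V$ with $t_0=\sigma$. By (A3) and Lemma~\ref{lem:line}\,i), the inequalities
\[
V(\tau+s)\ge V(\tau)-as\qquad(0\le s\le\sigma)
\]
fail with probability at most $\E\mu(h^0)\cdot2R/a\le\delta$. Suppose they hold. For $\norm u\le\sigma/\kappa$, Lemma~\ref{lem:line}\,ii) gives $\phi(u)\ge\zIP-(\kappa a+L)\norm u$, and $\kappa a+L\le6D\Lambda/\delta$ by \eqref{eq:R}. Larger $u$ are covered by Lemma~\ref{lem:line}\,iii). Since $\norm u\le\norm u_p$, each $\norm\cdot_p$ is exact with $\lambda=0$ and $\rho=6D\Lambda/\delta$.\qed

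\subsection{Proof of Theorem~\ref{thm:smooth}}
The main step is to show that one integer vector beats all others, even when its constraints are tightened and theirs are relaxed. There are exponentially many competitors, so we take a union bound over coordinates instead. Convexity is not used in this step.

\begin{proposition}\label{prop:stable}
Assume \textup{(A1)--(A4)} and $U<\infty$. Let $0<\varepsilon\le\sigma$ and $0\le\eta<\sigma\Lambda$. When $\tau\ge\varepsilon$, call $v$ \emph{competitive} if
\[
V_v(\tau+\varepsilon)\le V(\tau-\varepsilon)+\eta .
\]
The probability that $\tau<\varepsilon$ or that two different vectors are competitive is at most
\[
\frac{D\varepsilon}\sigma+\frac{2U}\omega\Big(\frac{2DR\varepsilon}\sigma+\eta\Big).
\]
\end{proposition}
\begin{proof}
The first term bounds $\P(\tau<\varepsilon)$, so assume $\tau\ge\varepsilon$. If $V_v(t)<z_0(c)+\sigma\Lambda$ for some $t\in[0,2\sigma]$, then every pair $(j,v_j)$ is counted by $U$. Only finitely many $v$ have this property, and they include all competitive vectors. In particular, the infimum defining $V(t)$ is attained.

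Let $v^\circ$ attain $V(\tau-\varepsilon)$. It is competitive. If another vector $v$ is competitive, then $v^\circ_j\ne v_j=w$ for one of the $U$ pairs $(j,w)$. We bound the probability of this event for a fixed pair.

Condition on $h^0$ and on all costs except $c_j$. Write $V(t;\gamma)$ and $V_v(t;\gamma)$ for the values when $c_j=\gamma$, and define
\[
H(t)=\sup_{\gamma\in\mathcal C_j}\big(V(t;\gamma)-w\gamma\big).
\]
This function is finite and nonincreasing, and it depends on neither $\tau$ nor $c_j$. Lemma~\ref{lem:line}\,i), applied for each $\gamma$, gives $H(0)-H(2\sigma)\le R$. Put
\[
G(\gamma)=V(\tau-\varepsilon;\gamma)-w\gamma,\qquad\Delta=H(\tau-\varepsilon)-H(\tau+\varepsilon)+\eta .
\]
Since $v_j=w$, the quantity $V_v(\tau+\varepsilon;\gamma)-w\gamma$ does not depend on $\gamma$, so it bounds $H(\tau+\varepsilon)$ from above. As $v$ is competitive, $H(\tau+\varepsilon)\le G(c_j)+\eta$, that is,
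\begin{equation}\label{eq:near}
G(c_j)\ge\sup_{\mathcal C_j}G-\Delta .
\end{equation}
Optimality of $v^\circ$ gives
\begin{equation}\label{eq:slope}
G(\gamma)\le G(c_j)+(v^\circ_j-w)(\gamma-c_j)\qquad(\gamma\in\mathcal C_j).
\end{equation}
So $c_j$ is within $\Delta$ of maximizing $G$, while $G$ has a nonzero integer supergradient at $c_j$.

Let $\gamma<\gamma'$ both satisfy \eqref{eq:near}, and let $G$ have a supergradient at least $1$ at $\gamma'$. Then $\sup G-\Delta\le G(\gamma)\le\sup G-(\gamma'-\gamma)$, so $\gamma'-\gamma\le\Delta$. The case of supergradients at most $-1$ is symmetric. Given $\tau$, conditions \eqref{eq:near} and \eqref{eq:slope} therefore confine $c_j$ to two fixed intervals of length $\Delta$. This has probability at most $2\Delta/\omega$.

Finally we average over $\tau$. Since
\[
\int_\varepsilon^\sigma\big(H(t-\varepsilon)-H(t+\varepsilon)\big)dt=\int_0^{2\varepsilon}H-\int_{\sigma-\varepsilon}^{\sigma+\varepsilon}H\le2\varepsilon R,
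\]
(A3) bounds the expectation of $\Delta$ on $\{\tau\ge\varepsilon\}$ by $2DR\varepsilon/\sigma+\eta$. Sum over the $U$ pairs.
\end{proof}

Apply Proposition~\ref{prop:stable} with $\varepsilon=2\kappa r$ and $\eta=3Lr$. These are admissible because $r\le\sigma/(4\kappa)$. By \eqref{eq:R}, the failure probability is at most
\[
\frac{2D\kappa r}\sigma+\frac{2U}\omega\big(12Dr(\Lambda-L)+3Lr\big)\le2Dr\Big(\frac\kappa\sigma+\frac{12U\Lambda}\omega\Big)=\frac\delta2 .
\]
Apply also Theorem~\ref{thm:sharp} with $\delta/2$, conditionally on $c$. With probability at least $1-\delta$, we then have $\tau\ge\varepsilon$, there is exactly one competitive vector $v^*$, and
\begin{equation}\label{eq:calm}
\phi(u)\ge\zIP-K\norm u\qquad\text{for all }u .
\end{equation}
The rest of the proof is deterministic.

A vector that attains $V(t)$ for some $t\in[\tau-\varepsilon,\tau+\varepsilon]$ is competitive. So $v^*$ is the unique optimal vector, and $V=V_{v^*}$ on this interval. In particular $V$ is convex there. With $s=(V(\tau-\varepsilon)-V(\tau))/\varepsilon\ge0$, convexity gives $V(\tau+t)\ge\zIP-st$ for $0\le t\le\varepsilon$. By Lemma~\ref{lem:line}\,ii),
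\[
\phi_{v^*}(u)\ge\zIP-(\kappa s+L)\norm u\qquad(\norm u\le r).
\]
As $\phi_{v^*}$ is convex and $\phi_{v^*}(0)=\zIP$, this inequality extends to all $u$. By \eqref{eq:calm} it also holds with $K'=\min\{K,\kappa s+L\}$ in place of $\kappa s+L$. Separating the epigraph of $\phi_{v^*}$ from the open convex set $\{(u,t):t<\zIP-K'\norm u\}$ yields $\lambda^*$ with
\begin{equation}\label{eq:sub}
\norm{\lambda^*}_1\le K',\qquad\phi_{v^*}(u)\ge\zIP+\lambda^{*\top}u\quad\text{for all }u .
\end{equation}
A vector $v\ne v^*$ is not competitive. Hence, for $\norm u\le r$, Lemma~\ref{lem:line}\,ii) gives
\begin{equation}\label{eq:margin}
\phi_v(u)\ge V_v(\tau+\varepsilon)-Lr>V(\tau-\varepsilon)+2Lr=\zIP+2r(\kappa s+L)\ge\zIP+2r\norm{\lambda^*}_1 .
\end{equation}

\emph{Part (a)} follows from \eqref{eq:sub} and \eqref{eq:margin}.

\emph{Part (b).} For $\norm u\le r$ use (a). For $\norm u>r$, \eqref{eq:calm} gives $\phi(u)-\lambda^{*\top}u\ge\zIP-2K\norm u$, and convexity of $\psi$ gives $\psi(u)\ge(\norm u/r)\min_{\norm{w}=r}\psi(w)$. This proves exactness. For $\psi=\norm\cdot_2^2$ the minimum equals $r^2$.

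\emph{Part (c).} Suppose that $\norm{\lambda^i-\lambda^*}_2\le\norm{\lambda^*}_2$, which holds for $i=0$. Then $\norm{\lambda^i}_2\le2\norm{\lambda^*}_1$. For $v\ne v^*$ we have
\[
\phi_v(u)-\lambda^{i\top}u+\rho\norm u_2^2>\zIP .
\]
This follows from \eqref{eq:margin} if $\norm u_2\le r$, and from \eqref{eq:calm} and $\rho r>3K$ otherwise. Since $z^{LR+}_\rho(\lambda^i)\le\zIP$, we conclude that $x^i_I=v^*$.

The step is thus a step of the convex method of multipliers, and we argue as in \cite{Rock}. Optimality of $u^i$ gives $\lambda^{i+1}\in\partial\phi_{v^*}(u^i)$, and $\lambda^*\in\partial\phi_{v^*}(0)$. By monotonicity $(\lambda^{i+1}-\lambda^*)^\top u^i\ge0$, whence
\[
\norm{\lambda^{i+1}-\lambda^*}_2^2+4\rho^2\norm{u^i}_2^2\le\norm{\lambda^i-\lambda^*}_2^2 .
\]
This continues the induction and shows that $u^i\to0$. Finally, $f_c(x^i)=\phi_{v^*}(u^i)$ lies between $\zIP+\lambda^{*\top}u^i$ and $\zIP+\lambda^{(i+1)\top}u^i$, so it tends to $\zIP$.\qed

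\subsection{Proof of Theorem~\ref{thm:lower}}
In (a), (b) and (d), we have $\phi(u)=V(h+u)$, where $V$ will be a nonincreasing, right-continuous step function with finitely many jumps. Almost surely $V$ is constant near $h$, so Lemma~\ref{lem:two} applies to any decrease to the right of $h$.

\emph{Part (a).} Take binary variables $x_{iej}$ for $i\in[q]$, $e\in\{0,1\}$ and $j\in[M]$. Let $X$ require $\sum_{e,j}x_{iej}=1$ for each $i$, and put
\[
g(x)=\sum_{i,j}2^{-i}x_{i1j},\qquad f=-g .
\]
The costs $c_{iej}$ are uniform on $[0,\omega]$. Since $z_0(c)\le q\omega\le1$, (A1) holds with $\Gamma=\ell=1$.

The sum $\sum_{i,e}\min_jc_{iej}$ has mean $2q\omega/(M+1)$. With probability at least $1/2$ it is at most $4q\omega/M$; fix such a $c$. Since $2^{-q}\le\omega/M$, truncating the binary expansion of $t$ shows that
\begin{equation}\label{eq:sandwich}
-t\le V(t)\le-t+\eta\quad(0\le t\le1),\qquad\eta:=5q\omega/M\le1/2 .
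\end{equation}
Let $a=1/\delta\ge2$ and let $J=[\alpha,\alpha+2\eta]\subseteq[0,1]$. On $J$ define
\[
F(t)=\min\{V(t')+at':t\le t'\le\alpha+2\eta\},\qquad S=\{t\in J:F(t)<V(t)+at\}.
\]
All jumps of $V$ are downward, so $F$ is continuous and piecewise linear. Apart from finitely many points, its slope is $0$ on $S$ and $a$ off $S$. By \eqref{eq:sandwich}, $F(\alpha)\ge(a-1)\alpha$ and $F(\alpha+2\eta)\le(a-1)(\alpha+2\eta)+\eta$. So $F$ increases by at most $2a\eta-\eta$ on $J$, and $S$ has measure at least $\eta/a$.

There are at least $1/(4\eta)$ nonoverlapping intervals $J$ in $[0,1]$, so $h$ lies in one of their sets $S$ with probability at least $\delta/4$. In that case some $s>0$ satisfies $as<V(h)-V(h+s)\le s+\eta$, and hence $s<2\eta/a$. Lemma~\ref{lem:two} gives $\rho^*(|\cdot|)\ge a/2$ and
\[
\rho^*(|\cdot|^2)\ge\frac as\ge\frac{a^2}{2\eta}=\frac{n_1}{20q^2\omega\delta^2}.
\]

\emph{Part (b).} Take $X=\{0,1\}^q$, $g(x)=\sum_i2^{-i}x_i$, $f=-g$ and $c=0$. For $h<1-2^{-q}$ we have $V(h+2^{-q})=V(h)-2^{-q}$. Apply Lemma~\ref{lem:two}.

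\emph{Part (c).} Minimize $(c-1)x$ over $x\in\{0,1\}$ subject to $x-1+2^{-q}\le0$. Apply Lemma~\ref{lem:two} with $w=2^{-q}$ and $\gamma=1/2$.

\emph{Part (d).} Let $\chi:\R\to[0,1]$ be smooth and $2$-periodic, equal to $0$ on $[-\frac14,\frac14]$ and to $1$ on $[\frac34,\frac54]$. With $r_i=2^{-i/2}$ and $\alpha=8q$, put
\[
g(x)=\sum_{i=1}^q2^{-i}\chi(x_i/r_i),\qquad f(x)=\norm x_2^2+2(\alpha+1)\sum_{i=1}^q2^{-i}\sin^2(\pi x_i/r_i)-\alpha g(x).
\]
The second derivatives are $O(q)$. Adding $c^\top x$ replaces $x_i^2$ by $(x_i+c_i/2)^2$, up to a constant that we drop. The nearest even and the nearest odd multiple of $r_i$ to $-c_i/2$ lie in $[-2,2]$, and at both this square is at most $2^{-i}$. Hence (A1) holds with $\Gamma=1$ and $\ell=\alpha$.

If $x_i/r_i$ is farther than $1/4$ from every integer, the terms of the objective involving $x_i$ sum to at least $2^{-i}$. Moving $x_i$ to the even multiple just described increases neither the objective nor $g$. We may therefore restrict to points where each $\chi(x_i/r_i)$ is a digit $e_i\in\{0,1\}$. Minimizing over $x_i$ for each digit gives
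\[
V(t)=\min\Big\{\sum_i2^{-i}\big(a_i(e_i)-\alpha e_i\big):e\in\{0,1\}^q,\ \sum_i2^{-i}e_i\le t\Big\}
\]
with numbers $a_i(0),a_i(1)\in[0,1]$.

Let $h$ be non-dyadic with binary digits $h_1,h_2,\dots$. Suppose that an optimal $e$ first differs from $(h_1,\dots,h_q)$ at position $i$. Feasibility forces $e_i=0$ and $h_i=1$. Therefore $\sum_{j\le q}2^{-j}(h_j-e_j)\ge h\bmod2^{-i}$, and optimality of $e$ gives $\alpha\,(h\bmod2^{-i})\le2^{1-i}$. The probability that this holds for some $i\in[q]$ is at most $2q/\alpha=1/4$. So, with probability at least $1/4$, the string $(h_1,\dots,h_q)$ is optimal and $h_q=0$. Changing its last digit shows that $V(h+2^{-q})\le V(h)-(\alpha-1)2^{-q}$, and Lemma~\ref{lem:two} applies.\qed

\subsection{Proof of Theorem~\ref{thm:saa}}
Let $V(t)$ now denote the optimal value when every $h_{js}$ is replaced by $h_{js}+t\one$. Replacing each copy by the state of its parent violates the inequalities by at most $\kappa\psi_\infty(u)$. Hence
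\begin{equation}\label{eq:copy}
\phi(u)\ge V\big(\kappa\psi_\infty(u)\big),
\end{equation}
and it suffices to bound $(V(0)-V(t))/t$ uniformly in $t>0$. We use concentration for large $t$, and the near invariance of the sample under translation for small $t$.

We need two standard facts. Total variation distance is at most the Hellinger distance $(\int(\sqrt p-\sqrt{p'})^2)^{1/2}$, and the square of the latter is subadditive over independent factors. By (S2), translation by $t\one$ therefore changes the law of one $h_{js}$ by at most $t/(2\sigma)$ in total variation. It changes the law of the whole sample by at most $t\sqrt{NT}/(2\sigma)$.

\begin{proposition}\label{prop:mgf}
Under \textup{(S1)} and \textup{(S2)}, for every $t>0$,
\[
\log\E\exp\Big(\frac N\Gamma\big(V(0)-V(t)\big)\Big)\le T\Big(\frac{3Nt}\sigma+d\log\Big(1+\frac\kappa t\Big)\Big).
\]
\end{proposition}
\begin{proof}
Choose a set $Y_t\subseteq[0,1]^d$ of at most $(1+\kappa/t)^d$ points such that every point of the cube is within $t/\kappa$ of $Y_t$. Let $\bar Q_{js}=\min\{Q_{js},\Gamma\}$ and
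\[
\Delta_j=\max_{\hat y\in Y_t}\frac1N\sum_{s=1}^N\Big(\bar Q_{js}(\hat y,h_{js}-t\one)-\bar Q_{js}(\hat y,h_{js}+2t\one)\Big).
\]
If $\norm{y-\hat y}\le t/\kappa$, then $Q_{js}(y,h)\le Q_{js}(\hat y,h-t\one)$ and $Q_{js}(y,h+t\one)\ge Q_{js}(\hat y,h+2t\one)$. Together with (S1), this gives
\begin{equation}\label{eq:stage}
\frac1N\sum_s\Big(Q_{js}(y,h_{js})-Q_{js}(y,h_{js}+t\one)\Big)\le\Delta_j\qquad(y\in[0,1]^d).
\end{equation}
Let $W_j^t$ be the function $W_j$ of the translated problem. If $W_{j+1}-W^t_{j+1}\le\sum_{i>j}\Delta_i$ on the cube, then
\[
W^t_j(y)\ge\frac1N\sum_sQ_{js}(y,h_{js}+t\one)-\sum_{i>j}\Delta_i\ge W_j(y)-\sum_{i\ge j}\Delta_i
\]
by \eqref{eq:stage}. Backward induction yields $V(0)-V(t)\le\sum_j\Delta_j$.

The functions $\bar Q_{js}$ depend only on the samples of stages after $j$. Condition on those samples and fix $\hat y$. The $N$ summands in $\Delta_j$ are then independent and lie in $[0,\Gamma]$. By the total variation bound, each has mean at most $3\Gamma t/(2\sigma)$. Using $e^\xi\le1+2\xi$ on $[0,1]$ and summing over $\hat y$, we obtain
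\[
\E\big[\exp(N\Delta_j/\Gamma)\mid\text{stages after }j\big]\le(1+\kappa/t)^d\exp(3Nt/\sigma).
\]
For $i>j$, the variable $\Delta_i$ is determined by the stages after $j$. Integrating out stages $1,2,\dots,T$ in this order proves the claim.
\end{proof}

\emph{Part (a).} Put
\[
t_0=\frac{\delta\sigma}{2\sqrt{NT}},\qquad a=\frac{36\,\theta T\Gamma}{\sigma\delta}.
\]
The definition of $\theta$ says that $(\theta-1)Nt_0/\sigma=d\log(1+\kappa/t_0)+\log(4/\delta)$. Proposition~\ref{prop:mgf} therefore gives
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac N\Gamma\big(V(0)-V(t)\big)\Big)\le\exp\Big(\frac{3\theta TNt}\sigma\Big)\qquad(t\ge t_0).
\end{equation}

Consider first $t\ge t_0$, and let $t_i=2^it_0$ for $i\ge0$. By \eqref{eq:mgf} and Markov's inequality,
\[
\P\big(V(0)-V(t_i)>4\theta T\Gamma t_i/\sigma\big)\le\exp(-\theta TNt_i/\sigma)\le(\delta/4)^{2^i}.
\]
These probabilities sum to at most $\delta/3$. Outside their union, monotonicity gives $V(0)-V(t)\le8\theta T\Gamma t/\sigma\le at$ for all $t\ge t_0$.

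Next, let $\mathcal E$ be the set of samples for which $V(0)-V(t)>at$ for some $t\in(0,t_0]$. Translate the whole sample by $\tau\one$, where $\tau$ is uniform on $[0,t_0]$ and independent of the sample. This changes its law by at most $\delta/4$ in total variation, and it replaces $V$ by $V(\tau+\cdot)$. Given the original sample, Lemma~\ref{lem:max} bounds the probability that the translate lies in $\mathcal E$ by $2(V(0)-V(2t_0))/(at_0)$. By \eqref{eq:mgf} and Jensen's inequality, $\E[V(0)-V(2t_0)]\le6\theta T\Gamma t_0/\sigma$. Hence
\[
\P(\mathcal E)\le\frac\delta4+\frac{12\theta T\Gamma}{a\sigma}=\frac\delta4+\frac\delta3 .
\]

With probability at least $1-\delta$, we thus have $V(t)\ge\zIP-at$ for all $t\ge0$. By \eqref{eq:copy}, $\phi(u)\ge\zIP-\kappa a\,\psi_\infty(u)$ for all $u$. Since $\psi_\infty\le N^{T/p}\psi_p$, part (a) follows.

\emph{Part (b).} Let each $h_{js}$ have density $2\sin^2(\pi h)$ on $[0,1]$. The derivative of its square root has squared $L^2$ norm $\pi^2$, so (S2) holds with $\sigma=1/(2\pi)$. The density is at most $2$, and it is at least $1/2$ on $[\frac16,\frac56]$. Its mean is $1/2$ and its variance is less than $1/12$.

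Take $Y=\{1/2\}$ and $f_0=0$. At a stage $j<T$, choose the next state $y'\in[0,1]$ at no cost, subject to $1-2y'+y\le h_{js}$. At stage $T$, choose $w\in\{0,1\}$ at cost $w$, subject to $y-w\le h_{Ts}$. Then (S1) holds with $\Gamma=1$. The cost-to-go is nondecreasing in the state, so it is optimal to take $y'=(y+1-h_{js})/2$.

For a leaf $\nu=(s_1,\dots,s_T)$, let $y_\nu$ be the resulting state of its parent, and let $\xi_\nu=y_\nu-h_{Ts_T}$. The leaf costs $1$ if $\xi_\nu>0$, and $0$ otherwise. Put $\varepsilon=N^{-T}/12$, and let $Z$ count the leaves with $0<\xi_\nu\le\varepsilon$.

The state $y_\nu$ has mean $1/2$ and variance at most $1/36$. By Chebyshev's inequality it lies in $[\frac14,\frac34]$ with probability at least $1/2$. Hence $\E Z\ge N^T\varepsilon/4=1/48$.

Now condition on the event that $\nu$ is counted, and let $\nu'\ne\nu$. If $s'_T\ne s_T$, the independent variable $h_{Ts'_T}$ shows that $\nu'$ is counted with probability at most $2\varepsilon$. There are fewer than $N^{T-1}$ other leaves $\nu'$. Each uses a variable $h_{js'_j}$ that $\nu$ does not use, and its coefficient in $\xi_{\nu'}$ has absolute value at least $2^{1-T}$. Such a leaf is counted with probability at most $2^T\varepsilon$. As $N\ge2^T$,
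\[
\E Z^2\le(1+3N^T\varepsilon)\,\E Z=\tfrac54\,\E Z,\qquad\P(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac1{60}.
\]

If $\nu$ is counted, lowering its copy by $\xi_\nu$ reduces the objective by $N^{-T}$. Raising the copy slightly keeps the optimal solution feasible. The first perturbation has $\psi_p$ norm at most $N^{-T/p}\varepsilon$, so Lemma~\ref{lem:two} gives both bounds.\qed

\subsection{A Special Case: Two-Stage Programs and Dual Decomposition}\label{sec:dd}
Theorem~\ref{thm:smooth}(a) also has a consequence for ordinary Lagrangian bounds, which separate over scenarios. Consider a convex instance of \textbf{(MICP)} of the form
\begin{align*}
\text{minimize}\quad&f_0(y)+\sum_{s=1}^N\big(f_s(x_s)+c_s^\top x_{s,I}\big)\\
\text{subject to}\quad&y_s=y,\quad g_s(x_s)+B_sy_s\le h_s,\quad x_s\in X_s,\quad y,y_s\in[0,1]^d\qquad(s\in[N]).
\end{align*}
Resetting each $y_s$ to $y$ shows that (A2) holds with $L=0$ and $\kappa=1+\max_s\norm{B_s}$.

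Dual decomposition \cite{CS} branches on boxes $S\subseteq[0,1]^d$. It bounds a box by restricting $y$ and all $y_s$ to $S$ and taking the Lagrangian dual of the equations $y_s=y$. With continuous $y$, finite termination normally requires an optimality tolerance. A probabilistic analysis for random binary packing programs appears in \cite{DMX}. In the smoothed model no tolerance is needed.

\begin{proposition}
Assume \textup{(A1)}, \textup{(A3)}, \textup{(A4)} and $U<\infty$, and let $r$ be as in Theorem~\ref{thm:smooth}. Bisect a longest side of each box whose Lagrangian bound is below $\zIP$. With probability at least $1-\delta$, the resulting tree has fewer than $2(1+2/r)^d$ nodes.
\end{proposition}
\begin{proof}
Let all sides of $S$ have length at most $r$. A point of its relaxation is feasible for $\phi(u)$ with $u'=(y_s-y)_s$ and $u''=0$, and $\norm u\le r$. By Theorem~\ref{thm:smooth}(a), its Lagrangian value at the equation part of $\lambda^*$ is at least $\zIP$. So $S$ is not split. The depth of the tree is therefore at most $d\max\{0,\lceil\log_2(1/r)\rceil\}$, which gives the bound.
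\end{proof}

For fixed $d$, this tree certifies the exact optimal value with a number of nodes polynomial in $D$, $U$, $\Lambda$, $\kappa$, $1/\sigma$, $1/\omega$ and $1/\delta$.

\end{document}
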